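# Causal Effect Identifiability in Collections of Graphs: A Complete Common Calculus Needs $2^{\Theta(n^2)}$ Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal effect can be identifiable over a collection of causal graphs although no do-calculus derivation holds in all of them. The known example is repaired by adding covariate adjustment as a fourth rule. We determine how many rules a full repair takes, allowing arbitrary sound rules and arbitrary reasoning from those that hold throughout the collection. For $n$ variables with finite domains of unrestricted size, the smallest calculus that is complete for all collections has $2^{\Theta(n^2)}$ rule instances, whereas do-calculus has $2^{O(n)}$. For collections with at most $c$ maximal graphs, $2\le c\le n^2$, the exponent is $\Theta(c\log(2n^2/c))$. In particular, no finite list of rule schemas with finitely many set parameters is complete. The lower bounds hold for DAGs, one treatment, one outcome, positive distributions, and effects given by the same explicit formula in every graph. The construction also shows that allowing $k$-way case distinctions in common derivations yields a hierarchy that is strict at every $k$.

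## 1 Introduction

Causal identification asks whether the effect $P(\mathbf y\mid \mathrm{do}(\mathbf x))$ of a treatment on an outcome is determined by observational data. When the causal diagram is known, the three rules of do-calculus (Pearl, 1995) derive every identifiable effect (Huang & Valtorta, 2006; Shpitser & Pearl, 2006).

Often the diagram is only known to lie in a collection, for instance one described by a causal abstraction. The usual approach is then to apply the rules that hold in every member. It has been developed for Markov equivalence classes (Zhang, 2008; Jaber et al., 2022) and for cluster DAGs (Anand et al., 2023). Yvernes et al. (2026) proved that it is incomplete for general collections: *identifiability through graphs* (IG) does not imply *identifiability by common derivation* (ICD). Their example consists of two three-vertex DAGs that share an adjustment set, so one additional rule handles it. They suggest that IG may call for more flexible tools, and that collections with few maximal graphs should be easier. This leaves open whether a few more rules would close the gap.

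Several works study neighbouring questions. Tikka (2026) uses the separation conditions of a derivation to certify a formula in other diagrams, and Freni et al. (2026) study the verification of a formula in a given diagram. Kivva et al. (2026) show that do-calculus is incomplete when only certain marginals are observed. For conditional independence, Studený (1992) rules out a finite axiomatization, and Li (2024) proves that implication from two DAGs is undecidable. These last two results concern drawing consequences from given premises. Here consequences are free, and the question is how many premises a calculus must be able to state. To our knowledge, no lower bound was known for arbitrary extensions of do-calculus applied uniformly over a collection.

We work with positive models on finite domains of unrestricted size. Our contributions are the following.

- We show that the smallest complete calculus on $n$ variables has $2^{\Theta(n^2)}$ rule instances. Up to the constant in the exponent, nothing improves on having one rule per graph (Theorem 1).
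- We determine the dependence on the number $c$ of maximal graphs. The logarithm of the smallest size is $(1+o(1))\,c\log(n^2/c)$ when $c\to\infty$ and $c=o(n^2)$ (Theorem 1).
- We extend the separation of ICD from IG to an infinite strict hierarchy. Some effects require case distinctions with $\Omega(n^2)$ alternatives (Theorem 2).

Section 2 fixes notation, and Section 3 defines two ways of extending common derivations. Section 4 gives the construction and the bounds. Section 5 discusses their meaning and scope, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Causal Models and Derivations

**Graphs.** A *causal diagram* is an acyclic directed mixed graph on a set $\mathcal V$ of $n$ variables. A *subgraph* is obtained by deleting arrows. Classes of diagrams are nonempty, and their *maximal elements* are taken with respect to inclusion. We write $[m]=\{1,\dots,m\}$. Logarithms are in base 2.

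**Structural Causal Models.** A structural causal model (SCM) computes each variable from its parents and from independent exogenous variables. Shared exogenous variables are drawn as bidirected arrows. As in Yvernes et al. (2026), a structural function may ignore some arguments, and faithfulness is not assumed. Observed variables have finite domains, which are not fixed in advance, and the observational distribution $P$ is strictly positive. A distribution that factorizes according to a DAG is the observational distribution of an SCM with that diagram.

**Do-calculus.** Let $\mathcal G_{\overline{\mathbf X}\underline{\mathbf Z}}$ be $\mathcal G$ without the arrows into $\mathbf X$ and out of $\mathbf Z$. For disjoint sets $\mathbf X,\mathbf Y,\mathbf Z,\mathbf W$, the rules are:

- $\mathcal R1$: $P(\mathbf y\mid \mathrm{do}(\mathbf x),\mathbf z,\mathbf w)=P(\mathbf y\mid \mathrm{do}(\mathbf x),\mathbf w)$ if $\mathbf Y\perp\mathbf Z\mid\mathbf X,\mathbf W$ in $\mathcal G_{\overline{\mathbf X}}$.
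- $\mathcal R2$: $P(\mathbf y\mid \mathrm{do}(\mathbf x,\mathbf z),\mathbf w)=P(\mathbf y\mid \mathrm{do}(\mathbf x),\mathbf z,\mathbf w)$ if $\mathbf Y\perp\mathbf Z\mid\mathbf X,\mathbf W$ in $\mathcal G_{\overline{\mathbf X}\underline{\mathbf Z}}$.
- $\mathcal R3$: $P(\mathbf y\mid \mathrm{do}(\mathbf x,\mathbf z),\mathbf w)=P(\mathbf y\mid \mathrm{do}(\mathbf x),\mathbf w)$ if $\mathbf Y\perp\mathbf I_{\mathbf Z}\mid\mathbf X,\mathbf W$ in $\mathcal G_{\overline{\mathbf X}}$ with a new parent $I_Z$ attached to each $Z\in\mathbf Z$.

Here $\perp$ denotes d-separation, and $\mathcal R3$ is written in its standard equivalent form with intervention vertices (Pearl, 1995; Dawid, 2002). An *instance* is a rule with its four sets specified. It *holds* in $\mathcal G$ if its d-separation does.

A *derivation* is a finite chain of instances and probability manipulations. It holds in $\mathcal G$ if all its instances do. We count ordinary arithmetic, including subtraction, among the manipulations. No impossibility result below depends on this convention.

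### 2.2 Identifiability in a Collection of Graphs

**Definition 1 (IG, ICD and Common Formulas).** Let $\mathcal C$ be a class of diagrams. A query $P(\mathbf y\mid\mathrm{do}(\mathbf x),\mathbf z)$

1. is *IG* in $\mathcal C$ if one function of $P$ equals the query in every SCM whose diagram lies in $\mathcal C$;
2. has a *common formula* in $\mathcal C$ if one do-free expression can be derived from it in every member of $\mathcal C$, by derivations that may differ between members;
3. is *ICD* in $\mathcal C$ if this can be done by a single derivation that holds in every member.

IG and ICD are the notions of Yvernes et al. (2026). Each item implies the one before it. We also use the following part of their Lemma 1.

**Lemma 1 (Monotonicity; Yvernes et al., 2026).** *An identification functional valid in a diagram is valid in its subgraphs. A derivation that holds in a diagram holds in its subgraphs.*

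## 3 Extending Common Derivations

### 3.1 Identifiability With Additional Rules

A lower bound for all extensions of do-calculus should not restrict the form of a rule.

**Definition 2 (Calculus).** A *rule* on $\mathcal V$ consists of a *graphical condition*, which is any set of diagrams, and a *conclusion*, which is any statement true of every SCM whose diagram satisfies the condition. A *calculus* $\mathfrak R$ is a set of rules. Its *size* $|\mathfrak R|$ is the number of distinct graphical conditions.

Thus each instance of do-calculus is one rule, and do-calculus has size at most $3\cdot5^n$. Conclusions may involve counterfactuals or inequalities, and conditions need not be easy to check.

**Definition 3 (Hull and Completeness).** The *hull* of $\mathcal C$ under $\mathfrak R$ is the set of diagrams that satisfy every condition of $\mathfrak R$ holding throughout $\mathcal C$. A query is *$\mathfrak R$-identifiable* in $\mathcal C$ if it is IG in the hull. The calculus is *complete* for $\mathcal C$ if every query that is IG in $\mathcal C$ is $\mathfrak R$-identifiable in $\mathcal C$.

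Any sound argument from the rules that hold throughout $\mathcal C$ applies to every SCM with a diagram in the hull. So $\mathfrak R$-identifiability is necessary for a common derivation in $\mathfrak R$, whatever manipulations are permitted. This remains so if one can decide exactly which rules hold throughout $\mathcal C$, as an atomically complete calculus does. The definition abstracts the argument of Yvernes et al. (2026), which we recall.

**Example 1.** Let $\mathcal C=\{Z\leftarrow X\to Y,\ X\leftarrow Z\to Y\}$. Adjustment for $Z$ identifies $P(y\mid\mathrm{do}(x))$ in both graphs. Yvernes et al. show that every do-calculus instance common to them also holds in $X\to Z\to Y$. This third graph lies in the hull, and it has the same observational distributions as the second but a different effect. Hence ICD fails. Once adjustment is added as a rule, the query becomes $\mathfrak R$-identifiable.

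### 3.2 Identifiability With Case Distinctions

Another option is to keep the three rules and allow reasoning by cases.

**Definition 4 (Common Derivation With $k$-Way Cases).** A *$k$-clause* of $\mathcal C$ is a set of at most $k$ do-calculus instances such that, in each member of $\mathcal C$, at least one of them holds. A query is $\mathrm{ICD}_k$ in $\mathcal C$ if there is a do-free expression $\Phi$ with the following property: every set of instances that meets all $k$-clauses suffices to derive $\Phi$ from the query.

There is no limit on the number of case distinctions, only on the number of alternatives in each.

**Proposition 1 (Implications).**

1. *$\mathrm{ICD}=\mathrm{ICD}_1$, and $\mathrm{ICD}_k\Rightarrow\mathrm{ICD}_{k+1}$.*
2. *If $\Phi$ witnesses $\mathrm{ICD}_k$, then $\Phi$ can be derived in every diagram that satisfies an instance of each $k$-clause. In particular, $\Phi$ is a common formula and IG holds.*
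3. *If $\mathcal C$ has at most $c$ maximal elements, then a common formula implies $\mathrm{ICD}_c$.*

*Proof.* A set meets all 1-clauses exactly when it contains all common instances, and every $k$-clause is a $(k+1)$-clause. This gives (1). For (2), apply Definition 4 to the set of instances holding in the diagram.

For (3), let $\Sigma$ meet all $c$-clauses. If each maximal element satisfied some instance outside $\Sigma$, these instances would form a $c$-clause, by Lemma 1, and $\Sigma$ would miss it. So $\Sigma$ contains all instances of some maximal element, and they derive the common formula. ∎

The class in Example 1 therefore separates $\mathrm{ICD}_1$ from $\mathrm{ICD}_2$.

## 4 Lower Bounds for Identifiability in Collections of Graphs

### 4.1 Two Families of DAGs

Fix $m\ge1$ and consider the $4m+4$ variables
$$X,\quad Y,\quad \mathbf S=(S_0,\dots,S_m),\quad \mathbf A=(A_1,\dots,A_m),\quad \mathbf T=(T_0,\dots,T_m),\quad \mathbf B=(B_1,\dots,B_m).$$
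Let $\Omega=[m]\times[m]$, and identify $(i,j)\in\Omega$ with the arrow $A_i\to B_j$. For $E\subseteq\Omega$, put $E_j=\{i:(i,j)\in E\}$. Subscripts select subvectors, as in $\mathbf A_{E_j}$ and $\mathbf A_{<i}$, and $\mathbf A_{-i}$ omits $A_i$. For $E,F\subseteq\Omega$, define two DAGs by their parent sets.

| Variable | Parents in $\mathcal G_E$ | Parents in $\mathcal H_F$ |
|---|---|---|
| $X$ | $T_0$ | none |
| $T_0$ | none | $X$ |
| $T_j$, $j\ge1$ | $T_{j-1},\ S_0$ | none |
| $A_i$ | $S_{i-1},\ S_i$ | none |
| $B_j$ | $S_m,\ \mathbf A_{E_j}$ | $T_{j-1},\ T_j,\ \mathbf A_{F_j}$ |
| $S_i$ | none | $\mathbf T,\ \mathbf A,\ \mathbf B,\ \mathbf S_{<i}$ |
| $Y$ | $\mathbf A,\ \mathbf B,\ T_m$ | $\mathbf A,\ \mathbf B,\ T_m$ |

The treatment has no children in $\mathcal G_E$ and no parents in $\mathcal H_F$. Rules $\mathcal R3$ and $\mathcal R2$ give
$$P(y\mid\mathrm{do}(x))=P(y)\ \text{ in }\mathcal G_E,\qquad P(y\mid\mathrm{do}(x))=P(y\mid x)\ \text{ in }\mathcal H_F.\tag{1}$$
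Although there are only $O(m)$ variables, a conflict between these answers needs each of the $m^2$ arrows of $\Omega$ to be present in one of the graphs.

**Proposition 2 (Covering).** *The query $P(y\mid\mathrm{do}(x))$ fails to be IG in $\{\mathcal G_E,\mathcal H_F\}$ if and only if $E\cup F=\Omega$.*

*Proof Sketch.* By (1), the question is whether $X$ and $Y$ can be dependent in a distribution that factorizes according to both graphs. The graphs contain the respective paths
$$S_0\to A_1\leftarrow S_1\to\cdots\to A_m\leftarrow S_m,\qquad T_0\to B_1\leftarrow T_1\to\cdots\to B_m\leftarrow T_m.$$
Together, the two factorizations make $\mathbf T$ independent of $(S_m,\mathbf A_{-i})$ for every $i$. If $A_i\to B_j$ is absent from both graphs, then $B_j$ carries no information on $\mathbf T$, and this cuts the second path. If every arrow is present in one of the graphs, a model of noisy parities carries dependence along both paths. The proof is in Appendix A.1. ∎

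Parity models are a standard tool for independence structures (Geiger et al., 1991). The covering condition is set disjointness for the complements, and we use it much as fooling sets are used in communication complexity (Kushilevitz & Nisan, 1997).

**Definition 5 (The Classes $\mathcal C_E$).** For nonempty $E\subseteq\Omega$, let $\mathcal C_E$ consist of the DAGs
$$\mathcal H_{\Omega\setminus E}\qquad\text{and}\qquad\mathcal G_{\Omega\setminus\{e\}}\quad(e\in E),$$
together with their subgraphs.

This class has $|E|+1$ maximal elements. It describes two competing hypotheses: the first structure is right and some arrow of $E$ is absent, or the second is right and all arrows of $E$ are absent.

As in Example 1, the effect has a common formula. For $e=(i,j)$, let $\rho_e$ be the following instance of $\mathcal R3$:
$$P(b_j\mid\mathrm{do}(\mathbf a,s_m))=P(b_j\mid\mathrm{do}(\mathbf a_{-i},s_m)).$$

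**Proposition 3 (Common Formula).** *For nonempty $E\subseteq\Omega$, there is an explicit do-free expression $\Phi_E$ that can be derived from $P(y\mid\mathrm{do}(x))$*

1. *using only instances that hold in $\mathcal H_{\Omega\setminus E}$;*
2. *for each $e\in E$, using only $\rho_e$ and instances that hold in $\mathcal G_\Omega$.*

*For $e\in E$, the instance $\rho_e$ holds in $\mathcal G_{\Omega\setminus\{e\}}$ and in $\mathcal H_{\Omega\setminus E}$. Hence $\Phi_E$ is a common formula in $\mathcal C_E$.*

*Proof Sketch.* In $\mathcal H_{\Omega\setminus E}$, we expand $P(y\mid x)-P(y)$ into two parts. The first vanishes in $\mathcal G_\Omega$. The second contains a product of $m$ factors, whose $j$th factor vanishes in $\mathcal G_{\Omega\setminus\{(i,j)\}}$ for every $i\in E_j$. The formula and the proof are in Appendix A.2. ∎

### 4.2 The Size of a Complete Calculus

Let $r(n,c)$ be the smallest size of a calculus on $n$ variables that is complete for every class with at most $c$ maximal elements. Let $r(n)$ be the same quantity for all classes.

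**Theorem 1 (Size of a Complete Calculus).** *Let $n\ge12$, $c\ge2$, $m=\lfloor n/4\rfloor-1$ and $L=3\binom n2$. Then*
$$\sum_{s=1}^{c-1}\binom{m^2}{s}\ \le\ r(n,c)\ \le\ \sum_{s=1}^{c}\binom{L}{s}.$$
*Consequently:*

1. *$2^{m^2}-1\le r(n)\le2^L$, so $r(n)=2^{\Theta(n^2)}$;*
2. *$\log r(n,c)=\Theta(c\log(2n^2/c))$, uniformly for $2\le c\le n^2$;*
3. *$\log r(n,c)=(1+o(1))\,c\log(n^2/c)$ if $c\to\infty$ and $c=o(n^2)$.*

*The lower bounds hold even if completeness is required only for the query $P(y\mid\mathrm{do}(x))$, and only in classes of DAGs where it has a common formula.*

*Proof.* **Lower bound.** Add isolated variables to the construction so that there are $n$ in total. Let $\mathfrak R$ be complete in the weaker sense of the last sentence, and let $E\subseteq\Omega$ satisfy $1\le|E|\le c-1$. By Proposition 3, the query is IG in the hull of $\mathcal C_E$. The hull contains $\mathcal H_{\Omega\setminus E}$, so by Proposition 2 it does not contain $\mathcal G_E$. Hence some condition $\Gamma_E$ of $\mathfrak R$ holds throughout $\mathcal C_E$ and fails in $\mathcal G_E$.

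If $E'\not\supseteq E$, then $\mathcal G_{E'}\in\mathcal C_E$, so $\Gamma_E$ holds in $\mathcal G_{E'}$. Thus $E$ is the least set $E'$ for which $\Gamma_E$ fails in $\mathcal G_{E'}$. The condition $\Gamma_E$ therefore determines $E$, and different sets $E$ require different conditions.

**Upper bound.** There are $L$ possible directed and bidirected arrows. For every nonempty set $K$ of at most $c$ arrows, take the rule whose condition and conclusion are "the diagram omits some arrow of $K$". Let $\mathcal C$ have at most $c$ maximal elements, and suppose $\mathcal G$ is a subgraph of none of them. For each maximal element, choose an arrow of $\mathcal G$ that it lacks. The rule for the chosen arrows holds throughout $\mathcal C$ and fails in $\mathcal G$. So the hull contains only subgraphs of members of $\mathcal C$, and Lemma 1 gives completeness.

**Asymptotics.** Taking $c$ large gives (1). If $c-1\le m^2/2$, the standard binomial estimates give
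$$(c-1)\log\frac{m^2}{c-1}\ \le\ \log r(n,c)\ \le\ c\log\frac{3L}{c}.$$
Since $m^2$ and $L$ are $\Theta(n^2)$, this proves (3), and (2) in this range. For larger $c\le n^2$, both sums in the theorem are $2^{\Theta(n^2)}$. ∎

Say that a *schema of arity $k$* is a family of rules with one graphical condition for each $k$-tuple of subsets of $\mathcal V$. The do-calculus rules have arity 4, and the adjustment and frontdoor criteria have arity 3. Independence rules for non-nested counterfactuals in a fixed number of worlds also have bounded arity. Their parameters are the intervened and mentioned variables in each world, and the variables on which each two interventions agree.

**Corollary 1 (No Finite List of Schemas).** *No finite list of schemas is complete for all classes and all $n$. If a fixed number $q$ of schemas of arity at most $k$ is complete on $n$ variables, then $k\ge(1/16-o(1))\,n$.*

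*Proof.* The calculus has size at most $q2^{kn}$, and this must be at least $2^{m^2}-1$. ∎

### 4.3 Strictness of the Hierarchy

To bound the width of case distinctions, we show that one do-calculus instance detects very few missing arrows of $\Omega$.

**Lemma 2 (Shortcuts).** *Let $\rho$ be a do-calculus instance that fails in $\mathcal G_\Omega$. There are at most two arrows $e\in\Omega$ such that $\rho$ holds in $\mathcal G_{\Omega\setminus\{e\}}$. If there are two, they share an endpoint.*

The proof, in Appendix A.3, shortens an active walk between its first and last use of $\Omega$.

**Theorem 2 (Infinite Strict Hierarchy).** *Consider the query $P(y\mid\mathrm{do}(x))$.*

1. *For every $k\ge1$, there is a class of DAGs on $4k+8$ variables, with $k+2$ maximal elements, in which the query is $\mathrm{ICD}_{k+1}$ but not $\mathrm{ICD}_k$.*
2. *For every $m\ge2$, there is a class of DAGs on $4m+4$ variables in which the query is $\mathrm{ICD}_{m^2}$ but not $\mathrm{ICD}_k$ for any $k<m^2/2$.*

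*Proof.* We use $\mathcal C_E$, with $m=k+1$ and $E=\{(i,i):i\in[m]\}$ for (1), and with $E=\Omega$ for (2). In both cases $|E|\ge2$. Put $F=\Omega\setminus E$.

**The query is $\mathrm{ICD}_{|E|}$.** Let $\Sigma$ meet all $|E|$-clauses. An instance holding in $\mathcal G_\Omega$ and an instance holding in $\mathcal H_F$ together form a 2-clause. Hence $\Sigma$ contains all instances of $\mathcal H_F$ or all instances of $\mathcal G_\Omega$. Moreover, $\{\rho_e:e\in E\}$ is an $|E|$-clause, so $\Sigma$ contains some $\rho_e$. In either case, Proposition 3 derives $\Phi_E$ from $\Sigma$.

**The query is not $\mathrm{ICD}_k$.** Suppose all instances of some $k$-clause fail in $\mathcal G_\Omega$. For each $e\in E$, one of them holds in $\mathcal G_{\Omega\setminus\{e\}}$. By Lemma 2, each instance serves at most two arrows $e$. In case (1), it serves at most one, because the arrows of $E$ share no endpoints. This gives $k\ge k+1$ in case (1) and $k\ge m^2/2$ in case (2), both of which are false.

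So $\mathcal G_\Omega$ satisfies an instance of every $k$-clause. By Proposition 1(2), $\mathrm{ICD}_k$ would imply IG in $\{\mathcal G_\Omega,\mathcal H_F\}$, contradicting Proposition 2. ∎

By Proposition 1, a class separating $\mathrm{ICD}_k$ from $\mathrm{ICD}_{k+1}$ needs at least $k+1$ maximal elements. The class in (1) is within one of this minimum.

## 5 Discussion

### 5.1 Interpretation of the Bounds

The calculus behind the upper bound is a table of forbidden subgraphs. The lower bound shows that any complete calculus contains such a table. Indeed, if $\Gamma_E$ is preserved under deleting arrows, then on the graphs $\mathcal G_{E'}$ it says exactly that some arrow of $E$ is absent. Theorem 1 also quantifies the advantage of having few maximal graphs: for $c$ fixed, polynomially many rules suffice, but the degree is at least $2c-2$.

The underlying reason is that obstructions to IG can be dense. In a single diagram, non-identifiability of $P(y\mid\mathrm{do}(x))$ is witnessed by a hedge (Shpitser & Pearl, 2006), hence by a subgraph with $O(n)$ arrows. Two DAGs already behave differently.

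**Corollary 2 (Dense Obstructions).** *There are two DAGs on $4m+4$ variables in which $P(y\mid\mathrm{do}(x))$ is not IG, and such that any pair of respective subgraphs in which it is still not IG has at least $\lfloor m^2/2\rfloor$ arrows in each graph.*

*Proof.* Take $\mathcal G_E$ and $\mathcal H_{\Omega\setminus E}$ with $|E|=\lfloor m^2/2\rfloor$. By Proposition 2 and Lemma 1, deleting any arrow of $\Omega$ from either graph restores IG. ∎

### 5.2 Scope of the Assumptions

The bounds concern rules applied uniformly over arbitrary collections. They do not exclude small complete calculi for particular abstractions, or algorithms that compare the members of a collection directly. They also rely on the fact that IG does not assume faithfulness.

Positivity is not essential to the bounds on $r(n,c)$. The identifiability half of Proposition 2 is proved without it, so the query remains IG in $\mathcal C_E$ when one requires only $P(x)>0$.

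Our counterexample distribution gives each $S_i$ and $A_i$ a domain of size $2^m$. For binary variables, a simpler argument yields a weaker bound, which still excludes every finite list of schemas.

**Proposition 4 (Binary Variables).** *If all notions are restricted to positive models with $n\ge4$ binary variables, a calculus complete for all classes has size at least $(n-2)!$.*

*Proof.* There are $(n-2)!$ undirected Hamiltonian paths with ends $X$ and $Y$. Form a class by orienting each of them entirely towards $Y$ or entirely towards $X$. The effect is then $P(y\mid x)$ or $P(y)$, respectively.

A distribution that factorizes along two different paths has the pairwise Markov property for their undirected intersection. For positive distributions, the pairwise property implies the global one (Lauritzen, 1996, Theorem 3.7). The intersection disconnects $X$ from $Y$, so they are independent. Thus the query is IG in each of the $2^{(n-2)!}$ classes.

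Two different classes contain opposite orientations of some path. A stationary binary chain with flip probability $1/4$ factorizes in both orientations and makes $X$ and $Y$ dependent. So under a complete calculus $\mathfrak R$ the two classes have different hulls. There are at most $2^{|\mathfrak R|}$ hulls, which gives the bound. ∎

## 6 Conclusion

Over finite domains of unrestricted size, closing the gap between ICD and IG by additional rules takes $2^{\Theta(n^2)}$ of them. The lower bound holds even for collections of DAGs with a common formula. Case distinctions of bounded width do not close the gap either, and they give an infinite strict hierarchy inside it.

Three quantitative questions remain open: the leading constant of $\log r(n)$, the exact degree of $r(n,c)$ for fixed $c$, which lies between $2c-2$ and $2c$, and whether the exponent is quadratic for binary variables.

## References

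- T. V. Anand, A. H. Ribeiro, J. Tian and E. Bareinboim (2023). Causal effect identification in cluster DAGs. *AAAI*.
- A. P. Dawid (2002). Influence diagrams for causal modelling and inference. *International Statistical Review* 70.
- B. Efron and C. Stein (1981). The jackknife estimate of variance. *Annals of Statistics* 9.
- F. Freni, L. Henckel and S. Weichwald (2026). Verifying formulas for interventional distributions. arXiv:2607.13883.
- D. Geiger, A. Paz and J. Pearl (1991). Axioms and algorithms for inferences involving probabilistic independence. *Information and Computation* 91.
- Y. Huang and M. Valtorta (2006). Pearl's calculus of intervention is complete. *UAI*.
- A. Jaber, A. H. Ribeiro, J. Zhang and E. Bareinboim (2022). Causal identification under Markov equivalence: calculus, algorithm, and completeness. *NeurIPS*.
- Y. Kivva, A. Novik and N. Kiyavash (2026). On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916.
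- E. Kushilevitz and N. Nisan (1997). *Communication Complexity*. Cambridge University Press.
- S. L. Lauritzen (1996). *Graphical Models*. Oxford University Press.
- C. T. Li (2024). A pair of Bayesian network structures has undecidable conditional independencies. arXiv:2405.07107.
- J. Pearl (1995). Causal diagrams for empirical research. *Biometrika* 82.
- R. D. Shachter (1998). Bayes-ball: the rational pastime. *UAI*.
- I. Shpitser and J. Pearl (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.
- M. Studený (1992). Conditional independence relations have no finite complete characterization. *Transactions of the 11th Prague Conference*.
- S. Tikka (2026). Validating identifying functionals across causal diagrams. arXiv:2612.07232.
- C. Yvernes, M. Clausel, E. Devijver and E. Gaussier (2026). Causal effect identifiability in causal abstractions: a strict hierarchy of criteria. arXiv preprint, October 2026.
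- J. Zhang (2008). Causal reasoning with ancestral graphs. *Journal of Machine Learning Research* 9.

## A Proofs of Section 4

We also write $\perp$ for probabilistic independence. For all $i,j\in[m]$, the following d-separations hold in $\mathcal G_\Omega$, and hence in every $\mathcal G_E$:

- (G1) $(\mathbf T,\mathbf A_{<i})\perp(\mathbf A_{>i},S_m)$;
- (G2) $B_j\perp\mathbf T\mid\mathbf A,S_m$;
- (G3) $X\perp(\mathbf A,\mathbf B)$.

The following hold in $\mathcal H_F$:

- (H1) $(X,\mathbf T)\perp\mathbf A$;
- (H2) $(B_j,\mathbf T,\mathbf A_{F_j})\perp\mathbf A_{[m]\setminus F_j}$;
- (H3) $B_j\perp(X,\mathbf B_{<j})\mid\mathbf A,\mathbf T$;
- (H4) $(X,\mathbf B_{<j})\perp(\mathbf B_{>j},T_m)\mid\mathbf A$;
- (H5) $Y\perp X\mid\mathbf A,\mathbf B,T_m$.

In (G1), (G3), (H1) and (H2), the two sides have no common ancestor. In (H4), the conditioned vertices have no parents, so an active path has no collider. It would pass through a common ancestor of the two sides, and all of these are conditioned on. Statements (G2), (H3) and (H5) separate a vertex from non-descendants, given a set of non-descendants that contains its parents.

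### A.1 Proof of Proposition 2

**Suppose $(i,j)\notin E\cup F$.** Let $P$ factorize according to both graphs. We show that $X\perp Y$, without using positivity.

By (G1) and (H1),
$$P(\mathbf t,\mathbf a_{-i},s_m)=P(\mathbf t)\,P(\mathbf a_{<i})\,P(\mathbf a_{>i},s_m),$$
so $\mathbf T\perp(\mathbf A_{-i},S_m)$. Since $i\notin E_j$, the graph $\mathcal G_E$ gives $B_j\perp\mathbf T\mid\mathbf A_{-i},S_m$. Together, these yield $\mathbf T\perp(B_j,\mathbf A_{-i})$. Since $i\notin F_j$, whenever $P(\mathbf t,\mathbf a)>0$ we get
$$P(b_j\mid\mathbf t,\mathbf a)=P(b_j\mid\mathbf t,\mathbf a_{-i})=P(b_j\mid\mathbf a_{-i}).$$
The factorization according to $\mathcal H_F$ thus becomes
$$P(x,\mathbf t,\mathbf a,\mathbf b)=P(\mathbf a)\,P(x,t_0)\,P(b_j\mid\mathbf a_{-i})\prod_{l=1}^mP(t_l)\prod_{l\ne j}P(b_l\mid t_{l-1},t_l,\mathbf a).$$
For fixed $\mathbf a$, this is a function of $(x,\mathbf t_{<j},\mathbf b_{<j})$ times a function of $(\mathbf t_{\ge j},\mathbf b_{\ge j})$. Hence
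$$X\perp(\mathbf B_{\ge j},T_m)\mid\mathbf A,\mathbf B_{<j}.$$
By (G3), we also have $X\perp(\mathbf A,\mathbf B_{<j})$. Therefore $X\perp(\mathbf A,\mathbf B,T_m)$, and (H5) gives $X\perp Y$.

Now take the functional that returns $P(y\mid x)$ if $P$ factorizes according to $\mathcal H_F$, and $P(y)$ otherwise. By (1), it is valid in both graphs.

**Suppose $E\cup F=\Omega$.** Adding arrows preserves factorization, so we may assume $F=\Omega\setminus E$. Let $S_i$ and $A_i$ take values in $\mathbb F_2^m$, with coordinates $S_i^j$ and $A_i^j$. Let the other variables take values in $\mathbb F_2$.

Draw $T_0,S_0,\dots,S_m$ independently and uniformly. Independently of them, draw independent noise bits $\alpha_{ij},\beta_j,\tau_j,\xi,\eta$, each equal to 1 with probability $\varepsilon\in(0,1/2)$. For $i,j\in[m]$, set
$$\begin{aligned}
A_i^j&=S_{i-1}^j+S_i^j+\alpha_{ij}, &\qquad B_j&=S_m^j+\sum_{i\in E_j}A_i^j+\beta_j,\\
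T_j&=T_{j-1}+S_0^j+\tau_j, & X&=T_0+\xi,
\end{aligned}$$
$$Y=T_m+\sum_{j=1}^m\Big(B_j+\sum_{i\in F_j}A_i^j\Big)+\eta .$$
The resulting distribution $P$ factorizes according to $\mathcal G_E$. It is positive, because every coordinate is either drawn uniformly or has its own noise bit. Any isolated variables are taken to be independent uniform bits.

We check the factorization according to $\mathcal H_F$. For fixed noise, the map
$$(T_0,\mathbf S)\mapsto(X,T_1,\dots,T_m,\mathbf A)$$
is a bijection. Indeed, both sides have $m^2+m+1$ bits, and one recovers $T_0$, then $S_0$, then $S_1,\dots,S_m$ in turn. So $(X,T_1,\dots,T_m,\mathbf A)$ is uniform and independent of the noise.

Summing the equations for $A_i^j$ over $i$ gives $\sum_iA_i^j=S_0^j+S_m^j+\sum_i\alpha_{ij}$. Hence
$$T_0=X+\xi,\qquad B_j=T_{j-1}+T_j+\sum_{i\in F_j}A_i^j+N_j,\qquad N_j:=\beta_j+\tau_j+\sum_{i=1}^m\alpha_{ij}.\tag{2}$$
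The bits $\xi,N_1,\dots,N_m$ are independent of each other and of $(X,T_1,\dots,T_m,\mathbf A)$. So the law of $(X,\mathbf T,\mathbf A,\mathbf B)$ factorizes according to the corresponding induced subgraph of $\mathcal H_F$.

By the defining equations, $X\perp\mathbf S\mid\mathbf T,\mathbf A,\mathbf B$, and $Y$ depends on the other variables only through $(\mathbf A,\mathbf B,T_m)$. Therefore
$$P=P(x,\mathbf t,\mathbf a,\mathbf b)\;P(y\mid\mathbf a,\mathbf b,t_m)\prod_{i=0}^mP(s_i\mid\mathbf t,\mathbf a,\mathbf b,\mathbf s_{<i}),$$
and $P$ factorizes according to $\mathcal H_F$.

Finally, substituting (2) into the equation for $Y$ gives $Y=X+\xi+\eta+\sum_jN_j$. The treatment $X$ is uniform and independent of these $m^2+2m+2$ noise bits. Thus $Y$ is uniform, whereas
$$P(Y=x\mid X=x)=\tfrac12+\tfrac12(1-2\varepsilon)^{m^2+2m+2}>\tfrac12 .$$
By (1), SCMs with diagrams $\mathcal G_E$ and $\mathcal H_F$ and the same distribution $P$ disagree on the query. ∎

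### A.2 Proof of Proposition 3

Put $F=\Omega\setminus E$. The probability of an empty tuple is 1.

**Averaging operators.** We use the operators of the Efron–Stein (1981) decomposition, written for mass functions. Given probability vectors $\mu_1,\dots,\mu_m$ and a function $g(v_1,\dots,v_m)$, possibly with further arguments, define
$$(M_ig)(\mathbf v)=\mu_i(v_i)\sum_{v_i'}g(\mathbf v_{-i},v_i'),\qquad D_i=(I-M_1)\cdots(I-M_i),\qquad D_0=I.$$
We have $D_{i-1}M_i=D_{i-1}-D_i$. The $M_i$ commute, and $\sum_{v_i}(I-M_i)g=0$. Therefore
$$g=\sum_{i=1}^mD_{i-1}M_ig+D_mg,\qquad\qquad\sum_{v_i}D_mg=0\quad\text{for every }i.\tag{3}$$
From now on, $M_i,D_i$ act on $\mathbf a$, with $\mu_i=P(a_i)$. The operators $M'_j,D'_j$ act on $\mathbf b$ for fixed $\mathbf a$, with $\mu_j=P(b_j\mid\mathbf a)$.

**The formula.** Define
$$\gamma=\sum_{i=1}^mD_{i-1}\Big[\big(P(\mathbf a_{<i}\mid\mathbf t)-P(\mathbf a_{<i})\big)\,P(a_i)\,P(\mathbf a_{>i},s_m)\Big],$$
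$$\delta=\sum_{j=1}^mD'_{j-1}\Big[\big(P(\mathbf b_{<j}\mid x,\mathbf a)-P(\mathbf b_{<j}\mid\mathbf a)\big)\,P(b_j\mid\mathbf a)\,P(\mathbf b_{>j},t_m\mid\mathbf a)\Big],$$
$$\kappa_j=\frac1{P(\mathbf a_{F_j})}\Big[P(b_j,\mathbf a_{F_j}\mid\mathbf t)-P(b_j,\mathbf a_{F_j})-\sum_{\mathbf a_{E_j},\,s_m}P(b_j\mid\mathbf a,s_m)\,\gamma\Big],$$
and
$$\Phi_E=P(y)+\sum_{\mathbf a,\mathbf b,t_m}P(y\mid\mathbf a,\mathbf b,t_m)\,P(\mathbf a)\Big[\delta+\sum_{\mathbf t_{<m}}\big(P(\mathbf t\mid x)-P(\mathbf t)\big)\prod_{j=1}^m\kappa_j\Big].\tag{4}$$
This expression is do-free and is defined for every positive $P$. Each use of (G1)–(G3) or (H1)–(H5) below is an application of $\mathcal R1$. So the following computations, read backwards, are derivations.

**Derivation in $\mathcal H_F$.** By (H1), $\gamma=0$. Then (H1) and (H2) give
$$\kappa_j=P(b_j\mid\mathbf a_{F_j},\mathbf t)-P(b_j\mid\mathbf a_{F_j})=P(b_j\mid\mathbf a,\mathbf t)-P(b_j\mid\mathbf a).$$
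Let $h=P(\mathbf b,t_m\mid x,\mathbf a)-P(\mathbf b,t_m\mid\mathbf a)$. By (H4), the $j$th square bracket in $\delta$ equals $M'_jh$. So (3) gives $h=\delta+D'_mh$. By (H1) and (H3),
$$h=\sum_{\mathbf t_{<m}}\big(P(\mathbf t\mid x)-P(\mathbf t)\big)\prod_{j=1}^mP(b_j\mid\mathbf a,\mathbf t).$$
The operator $I-M'_j$ replaces the $j$th factor of the product by $\kappa_j$. Hence the square bracket in (4) equals $\delta+D'_mh=h$. Using $P(\mathbf a)=P(\mathbf a\mid x)$ and (H5), we obtain
$$\Phi_E=P(y)+\big(P(y\mid x)-P(y)\big)=P(y\mid x).$$
This equals the query by (1).

**Derivation from $\mathcal G_\Omega$ and $\rho_e$.** Let $e=(i,j)\in E$. By (G3), $\delta=0$. Let $f=P(\mathbf a,s_m\mid\mathbf t)-P(\mathbf a,s_m)$. By (G1), the $l$th square bracket in $\gamma$ equals $M_lf$. So (3) gives $f-\gamma=D_mf$. By (G2),
$$P(b_j,\mathbf a_{F_j}\mid\mathbf t)-P(b_j,\mathbf a_{F_j})=\sum_{\mathbf a_{E_j},\,s_m}P(b_j\mid\mathbf a,s_m)\,f,$$
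and therefore
$$\kappa_j=\frac1{P(\mathbf a_{F_j})}\sum_{\mathbf a_{E_j},\,s_m}P(b_j\mid\mathbf a,s_m)\,D_mf.\tag{5}$$
The parents of $B_j$ in $\mathcal G_\Omega$ are $\mathbf A$ and $S_m$. So $\mathcal R2$, followed by $\rho_e$, gives
$$P(b_j\mid\mathbf a,s_m)=P(b_j\mid\mathrm{do}(\mathbf a,s_m))=P(b_j\mid\mathrm{do}(\mathbf a_{-i},s_m)),$$
which does not involve $a_i$. Since $i\in E_j$, the sum in (5) includes a sum over $a_i$, and this vanishes by (3). Thus $\kappa_j=0$ and $\Phi_E=P(y)$, which equals the query by (1).

**Validity of $\rho_e$.** In the graph used to test $\rho_e$, the conditioned vertices $\mathbf A_{-i}$ and $S_m$ have no parents. An active path from $I_{A_i}$ therefore has no collider, and so it is directed. For $e=(i,j)\in E$, neither $\mathcal G_{\Omega\setminus\{e\}}$ nor $\mathcal H_F$ has a directed path from $A_i$ to $B_j$. So $\rho_e$ holds in both. By Lemma 1, one of the derivations above holds in each member of $\mathcal C_E$. ∎

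### A.3 Proof of Lemma 2

We use the walk form of d-separation (Shachter, 1998). Two sets are d-connected in a DAG exactly when they are joined by an *active walk*. In such a walk, every occurrence of a collider is in the conditioning set, and every occurrence of a non-collider is outside it. Vertices and arrows may repeat.

The condition of $\rho$ in a graph $\mathcal G$ is a d-separation between fixed sets in a modified graph $\mathcal G^\rho$. The modification deletes the arrows into a fixed set, deletes the arrows out of a fixed set, and attaches new parents to a fixed set. In particular, the arrows of $\Omega$ that survive in $\mathcal G_\Omega^\rho$ form a product set: if $(i,j)$ and $(i',j')$ survive, so do $(i,j')$ and $(i',j)$.

Take an active walk witnessing the failure of $\rho$ in $\mathcal G_\Omega$. If it traverses arrows of $\Omega$ at most once, leave it unchanged. Otherwise, let $(i,j)$ be its first such traversal and $(i',j')$ its last. Replace the segment from the start of the first to the end of the last as follows.

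| Segment | Replacement |
|---|---|
| $A_i\to B_j\ \cdots\ A_{i'}\to B_{j'}$ | $A_i\to B_{j'}$ |
| $B_j\leftarrow A_i\ \cdots\ B_{j'}\leftarrow A_{i'}$ | $B_j\leftarrow A_{i'}$ |
| $B_j\leftarrow A_i\ \cdots\ A_{i'}\to B_{j'}$ | $B_j\leftarrow A_i\to B_{j'}$ |
| $A_i\to B_j\ \cdots\ B_{j'}\leftarrow A_{i'}$, with $B_j$ conditioned on | $A_i\to B_j\leftarrow A_{i'}$ |
| $A_i\to B_j\ \cdots\ B_{j'}\leftarrow A_{i'}$, with $B_j$ not conditioned on | $A_i\to B_j\to Y\leftarrow B_j\leftarrow A_{i'}$ |

The new arrows of $\Omega$ exist by the product property. The arrowheads and tails at the two ends of the segment are unchanged, so it remains to check the interior vertices.

- In the third row, $A_i$ was a non-collider on the original walk, so it is not conditioned on.
- In the fourth row, $B_j$ is a collider and is conditioned on.
- In the fifth row, $B_j$ was a non-collider, so the original walk continued along its only outgoing arrow $B_j\to Y$. The walk did not end there, and $Y$ has no children. Hence $Y$ was a collider and is conditioned on.

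The new walk is therefore active. The set $K$ of arrows of $\Omega$ that it uses has at most two elements, and if it has two they share an endpoint. For every $e\in\Omega\setminus K$, the walk lies in $\mathcal G^\rho_{\Omega\setminus\{e\}}$, so $\rho$ fails in $\mathcal G_{\Omega\setminus\{e\}}$. ∎
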